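# On the Threshold and Lifetime of Weak-to-Strong Generalization from Pre-training

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak-to-Strong Generalization (W2SG) occurs when a student fine-tuned on a weak supervisor's labels becomes more accurate than that supervisor. Yao et al. (2026) study it in a single-index model with spiked Gaussian data, where pre-training is PCA, and bound the student's error inside a small cap around the ground truth. We show that their bound is always at least twice the supervisor's error, so it cannot certify W2SG. For the same algorithm, under weaker assumptions, we determine the exact limiting error, uniformly in time, and a sharp threshold. The student surpasses its supervisor in parameter error if and only if $\rho>\gamma\kappa$, where $\rho,\gamma,\kappa$ are the spike–truth, supervisor–truth and supervisor–spike correlations. We give a corresponding criterion for the risk. For weak spikes the result covers supervisors of any positive quality and reaches the PCA detection threshold. We then find how long W2SG lasts. It holds at every step from $O(d)$ until an explicit cutoff $T_c=\Theta(d\log d)$, and past the cutoff its probability tends to $1/2$.

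## 1 Introduction

Aligning a model that is more capable than its overseers requires it to learn from supervision that is worse than the performance we want. Burns et al. (2023) found that pre-trained language models often do so, and named the effect Weak-to-Strong Generalization (W2SG).

Yao et al. (2026) proposed a model that isolates the part played by pre-training. A single-index student is initialized by PCA and then trained by online spherical gradient descent on weak labels. Their main theorem says that a student starting close to the ground truth stays close to it. It does not compare the student with the supervisor. Their simulations show more: W2SG appears above a critical alignment, from starting points far outside the proven region, and fades under prolonged training. This leads to our question: exactly when does pre-training let the student surpass its supervisor, and for how long?

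We answer it for the same model and algorithm by centering the analysis at the supervisor, which is where the student converges. The student's displacement from the supervisor has a component along the pre-trained direction, which helps to first order. The displacement as a whole hurts only to second order. We prove that the ratio of the first effect to the second grows exponentially throughout an explicit effective region. This gives a necessary and sufficient condition for W2SG and the size of the gain (Theorem 3.5). The region contains the regime of Yao et al. and expands to a hemisphere as the spike weakens.

We then follow the algorithm beyond the linear time scale, until gradient noise erases the pre-trained direction. This happens at a sharp cutoff, whose leading constant we compute (Theorem 4.1). The same calculation shows that some restriction to an effective region is unavoidable (Proposition 4.2).

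## 2 Related Work

The closest work is Yao et al. (2026), whose model we adopt. It builds on Jones-McCormick et al. (2025), who showed that PCA initialization reduces the sample complexity of learning from clean labels, and on the spiked single-index setting of Mousavi-Hosseini et al. (2023). In other models, W2SG has been explained by misfit (Charikar et al., 2024), by regularization (Moniri and Hassani, 2025), and by early stopping of random feature networks (Medvedev et al., 2025; Oliveira and Paquette, 2026). Wu et al. (2026) describe a trade-off between denoising and forgetting in self-training, similar in spirit to ours. Awano and Suzuki (2026) analyze multi-step feature learning from weak labels. There the student's advantage is that it retains other tasks, and its guaranteed alignment error on the target task is not below the supervisor's.

Several of our tools are standard. ODE limits of online SGD go back to Saad and Solla (1995), with general theorems in Ben Arous et al. (2022) and Collins-Woodfin et al. (2023). Hermite positivity of the drift is used as in Ben Arous et al. (2021). That a point between two estimators can beat both underlies weight interpolation (Wortsman et al., 2022) and eigenvector shrinkage (Shkolnik, 2021). Our contributions are the analysis of the weak-label dynamics that yields the threshold, and the cutoff, which lies beyond the horizon of the ODE limit.

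## 3 Theoretical Insights

### 3.1 Problem Setting

**Data Distribution.** Inputs are $x\sim\mathcal N(0,\Sigma)$, where $\Sigma=I_d+\lambda vv^\top$ and $\lambda>0$. True labels are $f(v_*^\top x)$ and weak labels are $f(u^\top x)$, where $u=v_{\rm weak}$. The vectors $v,v_*,u$ have unit norm, and their overlaps do not depend on $d$:
$$\rho=\langle v,v_*\rangle,\qquad \gamma=\langle u,v_*\rangle\in(0,1),\qquad \kappa=\langle u,v\rangle\in(0,1).$$
The sign of $\kappa$ is a convention, so this excludes only a supervisor parallel or orthogonal to the spike. Put $s=\sqrt{1-\kappa^2}$ and $\sigma_u^2=1+\lambda\kappa^2$. The unit vector $e=(v-\kappa u)/s$ is the part of the spike that the supervisor lacks. Throughout, $Z\sim\mathcal N(0,1)$.

**Errors and W2SG Definition.** The parameter error and the risk are
$$\mathcal E(w)=\|w-v_*\|^2,\qquad \mathcal L(w)=\tfrac12\mathbb E\big(f(w^\top x)-f(v_*^\top x)\big)^2 .$$
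The weak loss $\mathcal L_{\rm w2s}$ is $\mathcal L$ with $u$ in place of $v_*$. For $\mathcal F\in\{\mathcal E,\mathcal L\}$, W2SG means $\mathcal F(w)<\mathcal F(u)$. We write $D_{\mathcal F}=\langle\nabla\mathcal F(u),e\rangle$, so that
$$D_{\mathcal E}=-\frac{2(\rho-\gamma\kappa)}{s},\qquad D_{\mathcal L}=\mathbb E\big[(f(u^\top x)-f(v_*^\top x))f'(u^\top x)\,e^\top x\big].$$

**Pre-training.** The initialization $w_0$ is the top eigenvector of the sample covariance of $N$ unlabeled inputs, with $N/d\to\alpha$. Like Yao et al., we take its sign as given, and we use $\langle w_0,u\rangle\ge0$. It is known (Paul, 2007; Benaych-Georges and Nadakuditi, 2011) that, in probability,
$$|\langle w_0,v\rangle|\to\beta,\qquad \beta^2=\frac{(\alpha\lambda^2-1)_+}{\alpha\lambda^2+\lambda}.$$

**Optimization Algorithm.** With fresh samples and step size $\eta=\delta/d$,
$$w_{t+1}=\frac{w_t-\eta h_tx_t}{\|w_t-\eta h_tx_t\|},\qquad h_t=\big(f(w_t^\top x_t)-f(u^\top x_t)\big)f'(w_t^\top x_t).$$
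All limits are as $d\to\infty$ with the other parameters fixed. The following assumption is in force throughout.

**Assumption 3.1.** The activation $f$ is non-constant and three times differentiable, with $|f^{(j)}|\le M_j$ for $j=1,2,3$.

### 3.2 The Failure of the Local Bound to Certify W2SG

We first record the hypotheses of Yao et al. (Assumptions 3.1 and 3.4, and Appendix B.3), omitting their condition on the information exponent. With $z=v_*^\top x$, let
$$\mu_0=\min\big\{\mathbb Ef'(z)^2,\ \mathbb E[f'(z)^2z^2]/\mathbb Ez^2\big\},\qquad \mu=\mu_0/2,$$
$$C_1=3\sqrt3M_1M_2(1+\lambda)^{3/2},\qquad C_2=\tfrac32M_1M_3(1+\lambda)^2,\qquad G\ge4M_1^4(1+\lambda).$$
Their region $\mathcal R$ is the cap $\|w-v_*\|\le\zeta$, and $\phi$ bounds $\|\nabla\mathcal L_{\rm w2s}-\nabla\mathcal L\|$ on $\mathcal R$. Their hypotheses are
$$C_1\zeta+C_2\zeta^2\le\mu,\quad \zeta\le\frac{\mu}{2M_1^2(1+\lambda)+\mu},\quad \phi\le\frac{\mu\zeta}2,\quad \delta\le\frac{\mu\zeta^2}{14G},\quad \beta|\rho|\ge1-\frac{\zeta^2}2. \tag{H}$$
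The last condition says that PCA lands in $\mathcal R$. They state it with $\alpha\lambda^2+1$ as the denominator of $\beta^2$, and we use the standard value above. Their main theorem (Theorem 3.5 there) reads
$$\mathbb E\,\mathcal E(w_T)\le(1-\eta\mu)^T\zeta^2+\big[1-(1-\eta\mu)^T\big]\Big(\frac{7\delta G}\mu+\frac{2\phi^2}{\mu^2}\Big)+\tilde O(d^{-1/2}). \tag{1}$$

**Proposition 3.2 (Proved in Appendix A.6).** *Under (H), $\|u-v_*\|\le0.3\zeta$, and the main term of (1) is at least $2\mathcal E(u)$ for every $T$.*

Thus (H) forces the supervisor itself deep inside $\mathcal R$, and (1) never places the student ahead of it.

### 3.3 A Sharp Threshold for W2SG

Let $m_\circ=\beta\kappa=\cos\theta_\circ$ be the limiting overlap of $w_0$ with the supervisor, and let $n_\circ=1-m_\circ$. For standard Gaussians $Z,Z'$ with correlation $m$, put
$$\Phi(m)=\mathbb E\,f'(\sigma_uZ)f'(\sigma_uZ'),\qquad \nu=\Phi(m_\circ),\qquad \Lambda=\lambda M_1^2+\sqrt\lambda\,M_1M_2 .$$
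By the Hermite expansion, $\Phi$ is a nonzero power series with nonnegative coefficients. It is therefore positive and nondecreasing on $(0,1]$.

**Assumption 3.3 (Effective region).** We have $\alpha\lambda^2>1$ and
$$\varepsilon:=\frac1\nu\Big(\frac{10\Lambda n_\circ}{m_\circ}+2\delta M_1^4\Big)\le\frac14 .$$

This assumption does not involve $v_*$. It places no bound on the supervisor's bias.

**Proposition 3.4 (Proved in Appendix A.6).** *The hypotheses (H) imply Assumption 3.3.*

**The Limit Curve.** For a unit vector $w$, let $m=\langle w,u\rangle$, $a=\langle w,e\rangle$ and $p=\langle w,v\rangle=\kappa m+sa$. With $X=w^\top x$, $Y=u^\top x$ and $h=(f(X)-f(Y))f'(X)$, define
$$B=\mathbb Ef'(X)f'(Y),\qquad R=\mathbb E\,hX,\qquad V=\mathbb Eh^2,\qquad J=\lambda\,\frac{B(\kappa-mp)-pR}{1+\lambda p^2}.$$
These depend only on $(m,a)$. The limit curve starts from $(\beta\kappa,\beta s)$ and solves, in the rescaled time $r=\eta t$,
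$$\dot m=B(1-m^2)+J(\kappa-mp)-\tfrac\delta2Vm,\qquad \dot a=-Bma+J(s-pa)-\tfrac\delta2Va. \tag{2}$$
Set $\theta(r)=\arccos m(r)$. Set $\bar{\mathcal F}(r)=\mathcal F(\bar w(r))$, where $\bar w=mu+ae+\sqrt{1-m^2-a^2}\,e_\perp$ and $e_\perp$ is any unit vector orthogonal to $u,v,v_*$. The function $\bar{\mathcal F}$ does not depend on $d$.

**Theorem 3.5 (Proved in Appendix A.3).** *Suppose Assumption 3.3 holds.*

1. ***Exact error.*** *For $\mathcal F\in\{\mathcal E,\mathcal L\}$, in probability,*
$$\sup_{t\ge0}\big|\mathcal F(w_t)-\bar{\mathcal F}(\eta t)\big|\to0 .$$
*Moreover $\theta$ is decreasing, with $\tan\frac{\theta(r)}2\le e^{-2\nu r/3}\tan\frac{\theta_\circ}2$. Hence $\bar{\mathcal F}(r)\to\mathcal F(u)$.*

2. ***Threshold.*** *If $\rho\le\gamma\kappa$, then $\bar{\mathcal E}(r)>\mathcal E(u)$ for all $r\ge0$. If $\rho>\gamma\kappa$, then $\bar{\mathcal E}(r)<\mathcal E(u)$ for all $r\ge0$ with*
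$$r>\frac3{2\nu}\log\frac{\gamma n_\circ}{\beta(\rho-\gamma\kappa)} .$$

3. ***Risk.*** *If $D_{\mathcal L}\ne0$, then $\bar{\mathcal L}(r)-\mathcal L(u)$ has the sign of $D_{\mathcal L}$ for all large $r$. We have $D_{\mathcal L}<0$ whenever $\kappa\le\min(\rho,\gamma)$. Under (H), $\bar{\mathcal L}(r)<\mathcal L(u)$ for some $r$ if and only if $D_{\mathcal L}<0$.*

4. ***Size of the gain.*** *For all $r\ge0$,*
$$\Big|\bar{\mathcal E}(r)-\Big(2-2\gamma\cos\theta(r)-2\beta(\rho-\gamma\kappa)\frac{\sin\theta(r)}{\sin\theta_\circ}\Big)\Big|\le18\,\varepsilon\beta\,|\rho-\gamma\kappa| .$$

**Remark 1.** Since $\mathcal E$ is bounded, Part 1 also gives the exact asymptotics of the left side of (1). The error floor is $\mathcal E(u)$, with no step-size term. Above the threshold, $O(d)$ weak labels give a gain that does not vanish with $d$. At or below it, for any fixed margin, with probability tending to one no iterate ever beats the supervisor's parameter error by that margin.

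**Remark 2.** The condition $\rho>\gamma\kappa$ says that the spike and the truth remain positively correlated after the supervisor is projected out. It does not involve $\beta$. The pre-trained model may therefore be much worse than the supervisor, as the next result shows.

**Corollary 3.6 (Proved in Appendix A.4).** *Fix $f$, the overlaps $\rho,\gamma,\kappa$, and the value of $\alpha\lambda^2$.*

1. *If $\alpha\lambda^2>1$, then Assumption 3.3 holds for all sufficiently small $\lambda$ and $\delta$. W2SG in parameter error then occurs exactly when $\rho>\gamma\kappa$.*
2. *If $\alpha\lambda^2\le1$ and $\mathbb Ef'(Z)=0$, then $\mathcal E(w_t)\to2>\mathcal E(u)$ in probability, uniformly over $t=O(d)$.*

For hard concepts and weak spikes, the transition in the amount of pre-training is therefore exactly the PCA threshold. Any initial angle below $90^\circ$ is allowed, whereas (H) forces $\zeta\le1/5$.

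A natural special case is $\kappa=\gamma\rho$, where the errors of the supervisor and of the spike are orthogonal.

**Corollary 3.7 (Proved in Appendix A.4).** *Suppose Assumption 3.3 holds and $\kappa=\gamma\rho$. Then W2SG occurs in both $\mathcal E$ and $\mathcal L$. Moreover $|\inf_r\bar{\mathcal E}(r)-(2-2c_*)|\le18\varepsilon\,\mathcal E(u)$, where $c_*>0$ is given by*
$$\frac{c_*^2}{1-c_*^2}=\frac{\gamma^2}{1-\gamma^2}+\frac{\beta^2\rho^2}{1-\beta^2\rho^2}.$$

Up to the stated error, the best early-stopped student has the signal-to-noise ratio of the supervisor plus that of the pre-trained model.

## 4 How Fine-tuning Forgets Pre-training

### 4.1 The Lifetime of W2SG

Above the threshold, the limit curve stays ahead of the supervisor forever. The algorithm does not, because the pre-trained direction eventually sinks below the gradient noise. With $Y=u^\top x$, define
$$c_1=\mathbb Ef'(Y)^2,\qquad c_2=\frac{\mathbb E f'(Y)^2Y^2}{\sigma_u^2},\qquad c_4=\mathbb Ef'(Y)^4,\qquad \bar c=\frac{c_1+\lambda\kappa^2c_2}{1+\lambda\kappa^2}.$$
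The forgetting rate and the cutoff time are
$$\omega=\lambda s^2\bar c+\frac{\delta c_4}2,\qquad T_c=\frac{d\log d}{2\delta\omega}.$$

**Theorem 4.1 (Proved in Appendix A.5).** *Suppose Assumption 3.3 holds, and let $\mathcal F\in\{\mathcal E,\mathcal L\}$ satisfy $D_{\mathcal F}<0$. There is a constant $C_*$ such that, for every $\vartheta\in(0,1)$ and $L\ge2$:*

1. *With probability tending to one, $\mathcal F(w_t)<\mathcal F(u)$ simultaneously for all $C_*d\le t\le(1-\vartheta)T_c$.*
2. *For every sequence $t=t(d)$ with $(1+\vartheta)T_c\le t\le d^L$, we have $\mathbb P\big(\mathcal F(w_t)<\mathcal F(u)\big)\to\frac12$.*

**Remark.** There are thus three phases. At $t=\Theta(d)$ the gain is of constant order. From there to $T_c$ it shrinks to zero but remains reliably positive. After $T_c$ its sign is a fair coin flip.

### 4.2 W2SG outside the Effective Region

A stronger spike helps PCA, but it also raises the forgetting rate. Once forgetting is fast enough, the threshold of Theorem 3.5 is no longer correct.

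**Proposition 4.2 (Proved in Appendix A.5).** *Suppose $\delta M_1^2<2$ and $\lambda s^2\bar c+\delta c_4>c_1$. There is $c>0$, independent of $\rho$ and $\gamma$, such that $\bar{\mathcal E}(r)>\mathcal E(u)$ for all $r\ge0$ whenever $|\rho-\gamma\kappa|<c\gamma$.*

The limit curve still describes the algorithm for $t=O(d)$ in this case, by Lemma A.3.

**Remark.** Suppose $c_1$ and $c_2$ stay bounded below as $\lambda\to\infty$, as for $f=\sin$. Since $\nu\ge c_1-M_2^2\sigma_u^2n_\circ$, Assumption 3.3 holds when $\delta$ and $\lambda\theta_\circ^2$ are below a small constant. Proposition 4.2 applies once $\lambda s^2$ exceeds a large constant, and $\sin\theta_\circ\to s$ as $\alpha\to\infty$. Our radius $\lambda^{-1/2}$ therefore has the optimal order for these activations. The radius in (H) is $O(\lambda^{-3/2})$.

## 5 Conclusion

In the spiked single-index model, a pre-trained student inside the effective region converges to its supervisor, and W2SG is decided by the direction from which it approaches. Pre-training fixes that direction, which is favorable for the parameter error exactly when $\rho>\gamma\kappa$. Gradient noise erases it after $(1+o(1))T_c$ steps.

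## Impact Statement

This is a theoretical study of a stylized model. It gives no safety guarantee for deployed systems.

## Limitations

Assumption 3.3 is sufficient, and we do not determine the exact boundary of the region where the threshold holds. Without (H), the risk criterion describes late times only and leaves $D_{\mathcal L}=0$ undecided. The best stopping time depends on $\rho$ and $\gamma$, which weak labels do not reveal. We report no experiments.

# Appendix

## A Theoretical Appendix

Constants do not depend on $d$, $t$ or $w$. For a unit vector $w\ne\pm u$, write
$$n=1-m,\qquad q=\sin\theta=\sqrt{1-m^2},\qquad y=a/q,\qquad \Delta=|p-\kappa| .$$
Note that $n/q=\tan(\theta/2)$. Decompose
$$w=mu+q\psi,\qquad \psi=ye+\sqrt{1-y^2}\,\psi_\perp,$$
where $\psi_\perp$ is a unit vector orthogonal to $u$ and $v$. Fix a unit vector $e'\perp u,v$ with $v_*\in\operatorname{span}(u,e,e')$, and put $U=\langle\psi_\perp,e'\rangle$. A subscript $t$ denotes evaluation at $w_t$.

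The law of $w_t$ is invariant under orthogonal maps fixing $u$ and $v$. Hence $U_t$ is a coordinate of a uniform unit vector in $\mathbb R^{d-2}$, independent of $(m_t,a_t)$. In particular,
$$\mathbb P(|U_t|>z)\le2e^{-(d-2)z^2/2},\qquad \sqrt d\,U_t\Rightarrow\mathcal N(0,1). \tag{3}$$

### A.1 The Population Gradient

**Lemma A.1.** *For every unit vector $w$,*
$$-(I-ww^\top)\nabla\mathcal L_{\rm w2s}(w)=B(u-mw)+J(v-pw).$$
*If $m\ge0$ and $\lambda\Delta\le1$, then*
$$B\ge\Phi(m)-\Lambda\Delta,\qquad |J|\le\Lambda(2n+\Delta),\qquad V\le M_1^4(2n+\lambda\Delta^2).$$

*Proof.* Let $\sigma^2=\mathbb EX^2=1+\lambda p^2$ and $c=\mathbb EXY=m+\lambda p\kappa$. Stein's identity gives
$$\nabla\mathcal L_{\rm w2s}(w)=\mathbb E\,hx=\Sigma(Aw-Bu) \tag{4}$$
for a scalar $A$. Pairing with $w$ gives $R=A\sigma^2-Bc$. The negative tangential part of (4) is $B(u-mw)+\lambda(B\kappa-Ap)(v-pw)$. Substituting $A=(R+Bc)/\sigma^2$ shows that $\lambda(B\kappa-Ap)=J$.

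The bound on $V$ follows from $|h|\le M_1^2|X-Y|$ and $\mathbb E(X-Y)^2=2n+\lambda\Delta^2$.

For $B$, write $x=x^\circ+\sqrt\lambda Zv$, with $x^\circ\sim\mathcal N(0,I)$ independent of $Z$. The variable $X'=w^\top x^\circ+\sqrt\lambda\kappa Z$ has variance $\sigma_u^2$, and its correlation with $Y$ is $(m+\lambda\kappa^2)/\sigma_u^2\ge m$. Thus $\mathbb Ef'(X')f'(Y)\ge\Phi(m)$. Replacing $X'$ by $X$ changes this by at most $M_1M_2\sqrt\lambda\,\Delta$.

For $J$, Taylor's formula gives $|f(X)-f(Y)-f'(X)(X-Y)|\le M_2(X-Y)^2/2$. Also $\mathbb E[X-Y\mid X]=(1-c/\sigma^2)X$. Hence $R=c'(\sigma^2-c)+R'$, where $c'=\mathbb E[f'(X)^2X^2]/\sigma^2\in[0,M_1^2]$ and, by Cauchy–Schwarz,
$$|R'|\le M_1M_2\,\sigma(2n+\lambda\Delta^2).$$
Since $\sigma^2-c=n+\lambda p(p-\kappa)$ and $\kappa-mp=\kappa-p+np$,
$$J=\frac\lambda{\sigma^2}\Big[(\kappa-p)(B+\lambda p^2c')+np(B-c')-pR'\Big].$$
Using $|B|\le M_1^2$ and $\sqrt\lambda|p|\le\sigma$, we obtain
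$$|J|\le\lambda M_1^2(\Delta+2n)+\sqrt\lambda M_1M_2(2n+\lambda\Delta^2)\le\Lambda(2n+\Delta).\qquad\square$$

By (4) with $v_*$ in place of $u$, the vector $\nabla\mathcal L(u)$ lies in $\operatorname{span}(u,e,e')$, and so does $\nabla\mathcal E(u)$. Both errors have bounded gradient and Hessian on the unit ball. For $m\ge0$ we have $\|w-u\|^2=2n\le2q^2$. Therefore, with $D'_{\mathcal F}=\langle\nabla\mathcal F(u),e'\rangle$,
$$\mathcal F(w)-\mathcal F(u)=q\Big(D_{\mathcal F}\,y+D_{\mathcal F}'\sqrt{1-y^2}\,U+O(q)\Big). \tag{5}$$

### A.2 Convergence to the Limit Curve

This subsection does not use Assumption 3.3.

**Lemma A.2.** *Let $\Pi$ be $I$ or $I-uu^\top$, and let $g,z$ be unit vectors in its range. Let $H$ be a function of $(X,Y)$ with $\|H\|_{L^k}\le C_kA$ for all $k$, where $A\le2$. Let $g^+$ be the normalization of $g-\eta H\Pi x$. Then*
$$\langle g^+-g,z\rangle=-\eta H\big\langle x,z-\langle g,z\rangle g\big\rangle-\tfrac{\eta^2}2H^2\|\Pi x\|^2\langle g,z\rangle+O_{L^k}(A^2/d^2),$$
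*and $\mathbb E[H^2\|\Pi x\|^2]=d\,\mathbb EH^2+O(A^2)$.*

*Proof.* Put $\chi=-2\eta H\langle g,x\rangle+\eta^2H^2\|\Pi x\|^2$ and $\chi'=\eta H\langle x,z\rangle$. Both are $O(A/d)$ in every $L^k$. We have
$$\langle g^+,z\rangle=(\langle g,z\rangle-\chi')(1+\chi)^{-1/2}=\langle g,z\rangle-\chi'-\tfrac12\chi\langle g,z\rangle+O(\chi^2+|\chi\chi'|).$$
For $|\chi|\le\frac12$ this is Taylor's formula. For $|\chi|>\frac12$ it follows from $|\langle g^+,z\rangle|\le1$. The last claim holds because the component of $x$ orthogonal to $w,u,v$ is a standard Gaussian independent of $H$. $\square$

**Lemma A.3.** *The system (2) has a unique solution, which stays in the closed unit disc. For each fixed $r$, in probability,*
$$\max_{t\le r/\eta}\Big(\|(m_t,a_t)-(m,a)(\eta t)\|+|\mathcal F(w_t)-\bar{\mathcal F}(\eta t)|\Big)\to0 .$$

*Proof.* Write $X=(mu+ae)^\top x+\sqrt\iota\,Z$, where $\iota=1-m^2-a^2$ and $Z$ is independent of $(u^\top x,e^\top x)$. By Gaussian integration by parts, differentiating an expectation in $\iota$ applies $\frac12\partial_X^2$ to the integrand. By Assumption 3.1, the quantities $B,R,V$ and $\mathcal F(\bar w)$ therefore have bounded derivatives in $(m,a,\iota)$. So they are Lipschitz on the disc, and so is $J$. Under (2),
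$$\dot\iota=-2(Bm+Jp)\iota+\delta V(m^2+a^2),$$
which is nonnegative on the boundary. This proves the first claim.

By rotational symmetry about $v$, $\mathbb E\langle w_0,z\rangle^2\le1/(d-1)$ for every unit $z\perp v$. With the sign convention, this gives $(m_0,a_0)\to(\beta\kappa,\beta s)$ in probability.

Apply Lemma A.2 with $\Pi=I$, $g=w_t$, $H=h_t$ and $z\in\{u,e\}$. By Lemma A.1, the increment of $(m_t,a_t)$ has conditional mean equal to $\eta$ times the right side of (2), up to $O(d^{-2})$. Its conditional second moment is $O(d^{-2})$. By Doob's inequality, the accumulated martingale is $O(d^{-1/2})$ in $L^2$, uniformly over $t\le r/\eta$. The discrete Grönwall inequality now gives the convergence of $(m_t,a_t)$.

Finally, moving $\psi_\perp$ by $O(|U_t|)$ makes it orthogonal to $e'$. Hence
$$|\mathcal F(w_t)-\bar{\mathcal F}(\eta t)|\le C\|(m_t,a_t)-(m,a)(\eta t)\|+C|U_t|,$$
and (3) with a union bound completes the proof. $\square$

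### A.3 Proof of Theorem 3.5

The proof rests on two rates computed from the vector field (2):
$$k_1=-\frac{d}{dr}\log\tan\frac\theta2=\frac{\dot m}{q^2},\qquad k_2=\frac d{dr}\log\frac an .$$

**Lemma A.4.** *Suppose Assumption 3.3 holds. At every point of the disc with $m_\circ\le m<1$, we have $|k_1-B|\le\varepsilon\nu$ and $k_1\ge2\nu/3$. If also $a/n\ge\beta s/n_\circ$, then $k_2$ satisfies the same two bounds.*

*Proof.* The assumption gives $\Lambda n_\circ\le m_\circ\nu/40$. Since $\nu\le M_1^2$, it also gives $\lambda n_\circ\le1/40$. With $q_\circ=\sin\theta_\circ$, we have
$$s\le q_\circ,\qquad |a|\le q\le q_\circ,\qquad q^2\le2n,\qquad q_\circ^2\le2n_\circ,\qquad n/q\le n_\circ/q_\circ .$$
Hence
$$\Delta=|sa-\kappa n|\le n+s|a|\le3\sqrt{nn_\circ}\le3n_\circ,$$
so $\lambda\Delta\le1$ and $\lambda\Delta^2\le2n$. Lemma A.1 now gives
$$B\ge0.925\,\nu,\qquad \frac{\delta V}{2n}\le2\delta M_1^4,\qquad |J|\le\Lambda(3n+s|a|)\le5\Lambda n_\circ\frac q{q_\circ}. \tag{6}$$
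Also $|\kappa-mp|=|\kappa q^2-msa|\le2qq_\circ$ and $q^2\ge n$. The first equation of (2) therefore yields
$$|k_1-B|\le10\Lambda n_\circ+2\delta M_1^4\le\varepsilon\nu .$$

For $k_2$, we use (2) and $\kappa-p=\kappa n-sa$ to obtain the identity
$$k_2=\frac{\dot a}a+\frac{\dot m}n=B+J\Big[\kappa+\frac sa\Big(1-\frac{a^2}n\Big)\Big]-\frac{\delta V}{2n}.$$
Here $|1-a^2/n|\le1$, because $a^2\le2n$. By (6), $|J|\kappa\le5\Lambda n_\circ$. By (6) and the lower bound on $a/n$,
$$\frac{|J|s}a\le\Lambda\Big(\frac{3ns}a+s^2\Big)\le\Lambda\Big(\frac{3n_\circ}\beta+2n_\circ\Big)\le\frac{5\Lambda n_\circ}{m_\circ}.$$
Thus $|k_2-B|\le\varepsilon\nu$. Both lower bounds follow from $0.925-0.25>2/3$. $\square$

The curve starts with equality in the conditions $m\ge m_\circ$ and $a/n\ge\beta s/n_\circ$. Both quantities strictly increase while the conditions hold, so the conditions hold forever. By uniqueness, the curve does not reach the equilibrium $(1,0)$ in finite time. Integrating the two rates gives
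$$\tan\frac{\theta(r)}2\le e^{-2\nu r/3}\tan\frac{\theta_\circ}2,\qquad \frac{a(r)}{n(r)}\ge\frac{\beta s}{n_\circ}\,e^{2\nu r/3}. \tag{7}$$

**Lemma A.5.** *Suppose Assumption 3.3 holds and $d$ is large. Fix $K>1$ and a step $t_1$. Given the past, on the event $Kn_{t_1}\le n_\circ$, with probability at least $1-1/K$,*
$$n_{t_1+k}\le Kn_{t_1}e^{-\nu\eta k/2}\quad\text{for all }k\ge0 .$$

*Proof.* Use Lemma A.2 with $A=\|w_t-u\|=\sqrt{2n_t}$, and Lemma A.4. Whenever $n_t\le n_\circ$,
$$\mathbb E[n_{t+1}\mid w_t]\le n_t-\tfrac23\eta\nu q_t^2+Cn_t/d^2\le e^{-\nu\eta/2}n_t .$$
So $e^{\nu\eta k/2}n_{t_1+k}$, stopped when it first exceeds $Kn_{t_1}$, is a nonnegative supermartingale. The maximal inequality gives the claim. $\square$

**Proof of Part 1.** The bound on $\theta$ is in (7). Fix $K$, take $r_1$ with $2Kn(r_1)<n_\circ$, and put $t_1=\lfloor r_1/\eta\rfloor$. Lemma A.3 covers $t\le t_1$. By Lemma A.5, with probability at least $1-1/K-o(1)$, both $\mathcal F(w_t)$ and $\bar{\mathcal F}(\eta t)$ lie within $C\sqrt{Kn(r_1)}$ of $\mathcal F(u)$ for all $t>t_1$. Let $d\to\infty$, then $r_1\to\infty$, then $K\to\infty$.

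**Proof of Part 2.** Put $b=\langle v_*,e\rangle=(\rho-\gamma\kappa)/s$. Then $\bar{\mathcal E}=2-2\gamma m-2ba$, so
$$\bar{\mathcal E}-\mathcal E(u)=2n\Big(\gamma-b\,\frac an\Big). \tag{8}$$
Both claims follow from (7).

**Proof of Part 3.** Apply (5) to $\bar w$, for which $U=0$. This gives $\bar{\mathcal L}-\mathcal L(u)=n\big(D_{\mathcal L}\,a/n+O(1)\big)$. Since $a/n\to\infty$, the first claim follows.

Now let $\kappa\le\min(\rho,\gamma)$, and put $W=(\rho-\kappa)+(1-\gamma)>0$. Then $0\le\rho-\kappa\le n_\circ$, $\gamma\ge m_\circ$, and
$$\rho-\gamma\kappa=(\rho-\kappa)+\kappa(1-\gamma)\ge m_\circ W .$$
Apply Lemma A.1 with $v_*$ as the teacher and $u$ as the student, and pair the identity with $se=v-\kappa u$. This gives
$$-sD_{\mathcal L}=B_*(\rho-\gamma\kappa)+J_*s^2,\qquad |J_*|\le2\Lambda W,$$
where $B_*=\mathbb Ef'(u^\top x)f'(v_*^\top x)$. By the same lemma with teacher $u$ and $w=v_*$, we have $B_*\ge\nu-\Lambda n_\circ\ge0.9\nu$. Hence
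$$-sD_{\mathcal L}\ge(0.9\,\nu m_\circ-4\Lambda n_\circ)W>0 .$$

Finally, assume (H) and $D_{\mathcal L}\ge0$. We use the Hessian bound of Yao et al. (Appendices B.2 and B.3):
$$\nabla^2\mathcal L(w)\succeq\big(\mu_0-C_1\|w-v_*\|-C_2\|w-v_*\|^2\big)I .$$
At distance $\ell\zeta$ from $v_*$ with $\ell\le1.6$, the right side is at least $(1-0.8\ell)\mu_0I$. Appendix A.6, which does not use this theorem, shows that $\|u-v_*\|\le0.3\zeta$ and $\sqrt{2n_\circ}\le1.3\zeta$. So the point $u+\tau(\bar w-u)$ has $\ell\le0.3+1.3\tau$. Also
$$|\langle\nabla\mathcal L(u),u\rangle|\le M_1^2(1+\lambda)\|u-v_*\|\le0.075\mu_0 .$$
Since $a>0$, Taylor's formula gives, for every $r$,
$$\bar{\mathcal L}-\mathcal L(u)\ge D_{\mathcal L}a-0.075\mu_0n+2n\mu_0\int_0^1(1-\tau)(0.76-1.04\tau)\,d\tau\ge0.3\mu_0n>0 .$$

**Proof of Part 4.** Let $\ell=\tan(\theta/2)/\tan(\theta_\circ/2)\in(0,1]$. Since $y=(a/n)\tan(\theta/2)$, Lemma A.4 gives
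$$\Big|\frac d{dr}\log y\Big|=|k_2-k_1|\le2\varepsilon\nu\le3\varepsilon k_1 .$$
Integrating, $y=y(0)\ell^{\xi}$ for some $|\xi|\le3\varepsilon\le3/4$, where $y(0)=\beta s/q_\circ$. From $q\le2\tan(\theta/2)$ and $\tan(\theta_\circ/2)\le q_\circ$, we get $y(0)q\le2\beta s\ell$. Therefore
$$|a-y(0)q|\le2\beta s\,\ell\,|\ell^\xi-1|\le6\varepsilon\beta s\,\ell^{1/4}\log(1/\ell)\le9\varepsilon\beta s .$$
Substituting into $\bar{\mathcal E}=2-2\gamma m-2ba$ finishes the proof. $\square$

### A.4 Proofs of Corollaries 3.6 and 3.7

*Proof of Corollary 3.6.* Let $\lambda\to0$ with $\alpha\lambda^2>1$ fixed. Then $m_\circ$ has a positive limit, and by dominated convergence so does $\nu$. Since $\Lambda\to0$, the first claim follows.

If $\alpha\lambda^2\le1$, the curve starts at the origin. There $X$ is a standard Gaussian independent of $Y$, so $B=\mathbb Ef'(Z)\,\mathbb Ef'(Y)=0$ and $J=\lambda\kappa B=0$. The origin is thus an equilibrium, and Lemma A.3 applies. $\square$

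*Proof of Corollary 3.7.* Here $0<\kappa=\gamma\rho\le\min(\rho,\gamma)$, so Parts 2 and 3 give W2SG. Also $0<\rho-\gamma\kappa=\rho(1-\gamma^2)\le\mathcal E(u)$, which bounds the error term in Part 4.

It remains to maximize $\gamma\cos\theta+\beta\rho(1-\gamma^2)\sin\theta/q_\circ$ over $(0,\theta_\circ]$, where $q_\circ^2=1-\beta^2\rho^2\gamma^2$. The unconstrained maximizer has $\tan\theta=\beta\rho(1-\gamma^2)/(\gamma q_\circ)$. This is at most $\tan\theta_\circ=q_\circ/(\beta\rho\gamma)$, because $\beta\rho\le1$. The maximum $c_*$ therefore satisfies
$$1-c_*^2=1-\gamma^2-\frac{\beta^2\rho^2(1-\gamma^2)^2}{q_\circ^2}=\frac{(1-\gamma^2)(1-\beta^2\rho^2)}{1-\beta^2\rho^2\gamma^2}.$$
Taking reciprocals gives the stated formula. $\square$

### A.5 Proofs of Theorem 4.1 and Proposition 4.2

We track $y$, the alignment of the student's displacement with $e$. Put $c_e=\mathbb E[f'(Y)^2(e^\top x)^2]$ and $c_4'=\mathbb E[f'(Y)^4(e^\top x)^2]>0$. Given $Y$, the variable $e^\top x$ has mean $\lambda\kappa sY/\sigma_u^2$ and variance $1+\lambda s^2/\sigma_u^2$. Hence $c_e=c_1+\lambda s^2\bar c$. Define
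$$\Omega(y)=\omega(1-y^2)+\tfrac\delta2c_4'y^2,$$
which is bounded away from zero on $[-1,1]$.

**Lemma A.6.** *When $0\le m_t<1$,*
$$y_{t+1}=y_t-\eta\,\Omega(y_t)y_t+\xi_t+\eta\,O(q_t+1/d). \tag{9}$$
*Given the past, $\xi_t$ has mean zero, $L^k$ norms $O(1/d)$, and variance $\eta^2\big(c_4'+O(|y_t|+q_t+1/d)\big)$. Along (2), when $0\le m<1$,*
$$\dot y=-\Omega(y)y+O(q),\qquad \frac{\dot q}q=-\Big(c_1-\frac{\delta c_4}2\Big)(1-y^2)-\Big(c_e-\frac{\delta c_4'}2\Big)y^2+O(q). \tag{10}$$

*Proof.* Let $\Pi=I-uu^\top$ and $H=h/q$. The next direction $\psi_{t+1}$ is exactly the normalization of $\psi_t-\eta H\Pi x_t$, which is almost surely nonzero. Since $X-Y=q\,\psi^\top x-nY$ and $n\le q^2$, Taylor's formula gives
$$H=f'(Y)^2\,\psi^\top x+O_{L^k}(q).$$
The variable $\psi_\perp^\top x$ is a standard Gaussian independent of $(Y,e^\top x)$. So, up to $O(q)$,
$$\mathbb E[H\,e^\top x]=c_ey,\qquad \mathbb E[H\,\psi^\top x]=c_ey^2+c_1(1-y^2),\qquad \mathbb EH^2=c_4'y^2+c_4(1-y^2).$$
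It follows that
$$-\mathbb E[H\langle x,e-y\psi\rangle]-\tfrac\delta2y\,\mathbb EH^2=-\Omega(y)y+O(q). \tag{11}$$
Lemma A.2 with $g=\psi_t$, $z=e$ and $A=1$ gives (9) and the moment bounds. It also shows that the increment of $y_t$ is
$$-\eta f'(Y)^2(\psi_\perp^\top x)(e^\top x)+\eta\,O_{L^2}(|y|+q+1/d),$$
which gives the variance.

By Lemma A.1, the system (2) can be written as
$$\dot m=-\mathbb E\,hY+(R-\tfrac\delta2V)m,\qquad \dot a=-\mathbb E[h\,e^\top x]+(R-\tfrac\delta2V)a .$$
Using $R=m\,\mathbb EhY+q\,\mathbb E[h\,\psi^\top x]$, we get
$$\dot q/q=-m\dot m/q^2=R-\mathbb E[H\,\psi^\top x]+\tfrac\delta2m^2\,\mathbb EH^2 .$$
Then $\dot y=\dot a/q-y\dot q/q$ equals the left side of (11). Since $R=O(q)$, this proves (10). $\square$

**Proof of Theorem 4.1.**

*Step 1: a late starting point.* Since $\bar c\le M_1^2$ and $s^2\le2n_\circ$,
$$\omega\le2\Lambda n_\circ+\delta M_1^4/2\le\varepsilon\nu/4\le\nu/16 .$$
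Along the limit curve, (7) gives $y>0$, $q\to0$ and $q/y=(1+m)n/a\to0$. By (10), also $y\to0$.

By Theorem 3.5 there is $r_*$ with $\bar{\mathcal F}(r)<\mathcal F(u)$ for all $r\ge r_*$. Set $C_*=r_*/\delta$. Fix $K>1$ and a small constant $\epsilon_1>0$, to be chosen independently of $K$. Choose $r_1>r_*$ so large that
$$Kn(r_1)<n_\circ,\qquad y(r_1)^2+\sqrt{2K}\,\frac{q(r_1)}{y(r_1)}<\epsilon_1 .$$
Let $t_1=\lfloor r_1/\eta\rfloor$. By Lemma A.3, the following hold with probability tending to one: W2SG holds on $[C_*d,t_1]$, the iterate $w_{t_1}$ satisfies these two inequalities, and $y_{t_1}\ge y(r_1)/2$.

For $t\ge t_1$, put $A_t=y_{t_1}(1-\eta\omega)^{t-t_1}$. We have $n\le q^2\le2n$ for $m\ge0$, and $e^{-\nu\eta/4}\le(1-\eta\omega)^2$ for large $d$. Lemma A.5 therefore shows that, with probability at least $1-1/K-o(1)$,
$$m_t\ge m_\circ,\qquad q_t\le\epsilon_1A_t(1-\eta\omega)^{t-t_1}\qquad\text{for all }t\ge t_1. \tag{12}$$

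*Step 2: signal plus noise.* Set $\xi_j=0$ when $m_j<0$, and define
$$N_t=\sum_{j=t_1}^{t-1}(1-\eta\omega)^{t-1-j}\xi_j .$$
Burkholder's inequality gives $\|N_t\|_{L^k}\le C_kd^{-1/2}$ for every $k$. By Markov's inequality, (3) and a union bound, with probability tending to one,
$$|N_t|+|U_t|\le d^{-1/2+\vartheta/6}\qquad\text{for }t_1\le t\le d^L. \tag{13}$$
We claim that, on all these events and for large $d$,
$$|y_t-A_t-N_t|\le\tfrac12A_t+d^{-3/4}\qquad\text{for }t_1\le t\le d^L. \tag{14}$$
This is clear at $t=t_1$. Suppose it holds for all $t_1\le j<t$. Then $|y_j|\le2A_j+2d^{-1/3}$, and with (12),
$$|y_j|^3+q_j\le C\epsilon_1A_j(1-\eta\omega)^{j-t_1}+C/d .$$
Since $\Omega(y)y=\omega y+O(|y|^3)$, unrolling (9) gives
$$|y_t-A_t-N_t|\le C\eta\sum_{j=t_1}^{t-1}(1-\eta\omega)^{t-1-j}\Big(\epsilon_1A_j(1-\eta\omega)^{j-t_1}+\frac1d\Big)\le C'\epsilon_1A_t+\frac{C'}d .$$
The constant $C'$ does not depend on $K$, $r_1$ or $\epsilon_1$. Taking $\epsilon_1\le1/(2C')$ closes the induction.

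*Step 3: before the cutoff.* We have $\eta\omega T_c=\frac12\log d$. So for $t_1\le t\le(1-\vartheta)T_c$, we have $A_t\ge c\,d^{-1/2+\vartheta/2}$ with $c>0$ independent of $d$. By (12)–(14),
$$y_t\ge A_t/3,\qquad |U_t|=o(A_t),\qquad q_t\le\epsilon_1A_t .$$
The bracket in (5) is then at most $(D_{\mathcal F}/3+C\epsilon_1+o(1))A_t$, which is negative for small $\epsilon_1$. The event in Part 1 thus has probability at least $1-1/K-o(1)$. Since $K$ is arbitrary, Part 1 follows.

*Step 4: after the cutoff.* Let $(1+\vartheta)T_c\le t\le d^L$, so that $\sqrt d\,A_t\to0$. On the events above,
$$\sqrt d\,(y_t-N_t)\to0,\qquad \sqrt d\,q_t\to0,\qquad \max_{t/2\le j\le t}(|y_j|+n_j)\to0 .$$
The last two statements do not involve $K$, so they hold in probability.

Consider the martingale differences $\sqrt d\,(1-\eta\omega)^{t-1-j}\xi_j$, whose sum is $\sqrt d\,N_t$. The terms with $j<t/2$ contribute $o(1)$ to the total conditional variance. By Lemma A.6, the total therefore tends in probability to $\delta c_4'/(2\omega)$. The fourth moments sum to $O(1/d)$. These are the variance and Lyapunov conditions of the martingale central limit theorem (Hall and Heyde, 1980, Section 3.2). Applying it and letting $K\to\infty$ gives
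$$\sqrt d\,y_t\Rightarrow\mathcal N\big(0,\ \delta c_4'/(2\omega)\big).$$
Since $U_t$ is independent of $y_t$, (3) and (5) yield
$$\frac{\sqrt d}{q_t}\big(\mathcal F(w_t)-\mathcal F(u)\big)\Rightarrow\mathcal N\Big(0,\ D_{\mathcal F}^2\,\frac{\delta c_4'}{2\omega}+D_{\mathcal F}'^{\,2}\Big).$$
The limit is centered and nondegenerate, which proves Part 2. $\square$

**Proof of Proposition 4.2.** The curve (2) does not depend on $\rho$ or $\gamma$. By (8), it suffices to show that $|a|/n$ is bounded. This is clear if $\inf_rn(r)>0$.

Otherwise the curve comes arbitrarily close to $(1,0)$, without reaching it in finite time. We have $c_4\le M_1^2c_1$, $c_4'\le M_1^2c_e$ and $\delta M_1^2<2$. So (10) bounds $\dot q/q$ by a negative constant near that point. Hence $m\to1$ and $q\to0$, and then $y\to0$. By (10) again,
$$\frac d{dr}\frac yq=\big(c_1-\lambda s^2\bar c-\delta c_4+o(1)\big)\frac yq+O(1).$$
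The coefficient has a negative limit, so $y/q$ is bounded. So is $a/n=(1+m)y/q$. $\square$

### A.6 Proofs of Propositions 3.2 and 3.4

Since $\mu_0\le M_1^2$, the hypotheses (H) imply
$$\zeta\le\frac15,\qquad \zeta\le\frac{\mu_0}{4M_1^2(1+\lambda)}\le\frac1{4(1+\lambda)},\qquad M_1M_2(1+\lambda)^{3/2}\zeta\le0.097\mu_0 . \tag{15}$$

*Proof of Proposition 3.2.* Let $\varphi_1\in(0,\pi/2)$ be the angle between $u$ and $v_*$. Take the boundary point $w=\cos\varphi_2\,v_*+\sin\varphi_2\,e_\perp$ of $\mathcal R$, where $2\sin(\varphi_2/2)=\zeta$. Applying (4) to both losses gives
$$\nabla\mathcal L_{\rm w2s}(w)-\nabla\mathcal L(w)=\Sigma(B'v_*-Bu+A'w)$$
for a scalar $A'$. Here
$$B'=\mathbb Ef'(w^\top x)f'(v_*^\top x)\ge\mu_0-M_1M_2\sqrt{1+\lambda}\,\zeta\ge0.9\mu_0 .$$
Since $\Sigma\succeq I$, the distance from $v_*$ to $\operatorname{span}(u,w)$ is at most $\phi/(0.9\mu_0)\le\zeta/3.6$.

Choose coordinates with $v_*=(1,0,0)$, $u=(\cos\varphi_1,\sin\varphi_1,0)$ and $w=(\cos\varphi_2,0,\sin\varphi_2)$. The plane $\operatorname{span}(u,w)$ has normal $(1,-\cot\varphi_1,-\cot\varphi_2)$, so that distance equals $(\sin^{-2}\varphi_1+\cot^2\varphi_2)^{-1/2}$. As $\cot\varphi_2\le1/\zeta$, we get
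$$\sin\varphi_1\le\frac{\zeta}{\sqrt{3.6^2-1}}\le0.29\zeta,\qquad \|u-v_*\|\le\tan\varphi_1\le0.3\zeta .$$
In particular, $u\in\mathcal R$ and $\zeta^2\ge2\mathcal E(u)$.

By the Hessian bound of Yao et al. quoted in Appendix A.3, $\mathcal L$ is $\mu$-strongly convex on the ball of radius $\zeta$ about its minimizer $v_*$. Since $\nabla\mathcal L_{\rm w2s}(u)=0$,
$$\phi\ge\|\nabla\mathcal L(u)\|\ge\mu\|u-v_*\|,$$
so $2\phi^2/\mu^2\ge2\mathcal E(u)$. The main term of (1) is thus a convex combination of two numbers, each at least $2\mathcal E(u)$. $\square$

*Proof of Proposition 3.4.* By (H), $\beta>0$, so $\alpha\lambda^2>1$. Both $u$ and $\operatorname{sign}(\rho)v$ lie within $1/5$ of $v_*$, so $\kappa>0$ forces $\rho>0$. Then $\langle\bar w(0),v_*\rangle=\beta\rho\ge1-\zeta^2/2$. By the triangle inequality, $\sqrt{2n_\circ}=\|\bar w(0)-u\|\le1.3\zeta$. Thus $n_\circ\le0.845\zeta^2$ and $m_\circ\ge0.966$.

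Using (15), $\lambda/(1+\lambda)^2\le1/4$ and $\sqrt\lambda/(1+\lambda)^{5/2}\le0.29$, we get
$$\Lambda\zeta^2\le\Big(\frac1{64}+\frac{0.29\cdot0.097}4\Big)\mu_0\le0.0227\mu_0 .$$
Hence $10\Lambda n_\circ/m_\circ\le0.2\mu_0$. The step-size condition gives $2\delta M_1^4\le\mu_0\zeta^2/56\le0.001\mu_0$.

Finally, compare $\nu$ with $\mathbb Ef'(u^\top x)^2$, and the latter with $\mathbb Ef'(v_*^\top x)^2\ge\mu_0$. By (15),
$$\nu\ge\mu_0-M_1M_2\sqrt{1+\lambda}\,\big(\sqrt{2n_\circ}+2\|u-v_*\|\big)\ge(1-1.9\cdot0.097)\mu_0\ge0.815\mu_0 .$$
Therefore $\varepsilon\le0.201/0.815<1/4$. $\square$
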